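# Score Smoothing and the Manifold Hypothesis: Generalisation Requires and Measures Smooth Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing of the empirical score is a leading explanation for the generalisation of diffusion models, and its analyses usually assume that the data lie on a manifold. We determine how far smoothing generalises, and we show that this assumption is necessary. Consider $N$ samples from a distribution of intrinsic dimension $d^*$, which need not be an integer. Without smoothing, the model matches the noised data distribution only down to the noise level $N^{-1/d^*}$. On a $C^\beta$ manifold with $1<\beta\le2$, we prove that smoothing with an ambient kernel extends the match, in total variation, to $N^{-\beta/d^*+o(1)}$. No algorithm improves this exponent. Our main result is the converse: if some choice of bandwidths maintains a polynomially accurate match polynomially below $N^{-\beta/d^*}$, then $d^*$ is an integer and the data lie on countably many $C^\beta$ manifolds. In particular, smoothing does not improve the exponent on fractal data. Finally, we find the exact exponent at which the test loss diverges on $C^2$ manifolds. The samples remain accurate well beyond it.

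## 1 Introduction: Smoothing, resolution and geometry

Diffusion models (Song et al., 2021) sample from a distribution $\mu$ on $\mathbb R^d$ by gradually removing Gaussian noise. Let $p_\sigma=\mu*\mathcal N(0,\sigma^2I)$, and let
$$m_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y)$$
be the *denoiser*, which is the conditional mean of a data point given its noisy version $y$. Any family of denoisers $D_\sigma$ defines a sampler. In logarithmic time, this is the stochastic differential equation (SDE)
$$dY_u=\big(D_\sigma(Y_u)-Y_u\big)\,du+\sigma\,dW_u,\qquad \sigma=e^{-u/2}.\tag{1}$$
If $D_\sigma=m_\sigma$ and $Y_0\sim p_1$, then (1) reverses the noising process and $Y_u\sim p_\sigma$ (Haussmann and Pardoux, 1986).

In practice one has only independent samples $x_1,\dots,x_N$ from $\mu$. Their empirical measure gives a density $\hat p_\sigma$ and a denoiser $\hat m_\sigma$. The latter minimises the training objective, but its sampler returns the training data (Pidstrigach, 2022). A tractable model for the regularisation that prevents this is convolution of the score with a centred kernel $k_h=h^{-d}k(\cdot/h)$:
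$$D_\sigma(y)=y+\sigma^2\,k_h*\nabla\log\hat p_\sigma(y)=k_h*\hat m_\sigma(y).\tag{2}$$
We write $q^h_\sigma$ for the law of (1) at noise level $\sigma$, given the training set, when it uses (2) and starts from $\hat p_1$. The value $h=0$ means no smoothing.

Farghly et al. (2025) emphasise that (2) smooths the *logarithm* of the density. For data on a smooth manifold, they show that the log-smoothed density is close to one that is smoothed only along the manifold. They leave open whether this mechanism can give optimal generalisation. Their work raises three questions:

1. How far does the sampler generalise when the data lie on a manifold?
2. Can this be read from the score matching loss?
3. Is the manifold needed, or would low intrinsic dimension do as well?

We answer all three at the level of exponents. The third is our main concern, since its answer must construct a smooth manifold from the sole information that a sampler works.

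## 2 Generalisation begins below the spacing of the data

In this section we set up a notion of generalisation that does not refer to a manifold.

### 2.1 Low dimension without smoothness

**Assumption 2.1.** The support $S$ of $\mu$ is compact, and there are $d^*\in(0,d]$ and $C$ such that
$$C^{-1}r^{d^*}\le\mu(B(x,r))\le Cr^{d^*}\qquad\text{for all }x\in S,\ r\le1.$$

We call such a measure *$d^*$-regular*. Examples include densities bounded above and below on a compact manifold, and the natural measures on the Cantor set, the Koch curve and the Sierpiński carpet. The typical distance from a fresh data point to the training set is
$$\rho=N^{-1/d^*}.$$

**Assumption 2.2.** The kernel $k$ is a smooth probability density with mean zero. It and each of its derivatives decay at least exponentially.

Both assumptions are in force throughout. If $\mathrm{TV}(q^h_\sigma,p_\sigma)$ is small, no test can reliably distinguish a generated sample from a fresh data point with noise of size $\sigma$, even a test that knows the training set. For $\sigma\ll\rho$, this requires the samples to be accurate, novel and correctly distributed at once.

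**Definition 2.3.** The *generalisation exponent* $\Theta(\mu)$ is the supremum of those $\theta>0$ for which there are $a>0$ and bandwidths $h_N\in[0,1]$, possibly depending on the data, such that
$$\sup_{\rho^\theta\le\sigma\le1}\mathbb E\,\mathrm{TV}\big(q_\sigma^{h_N},p_\sigma\big)=O(N^{-a}).\tag{3}$$

### 2.2 The baseline exponent is one

**Proposition 2.4.**

(a) Property (3) holds with $h_N=0$ for every $\theta<1$. Hence $\Theta(\mu)\ge1$.

(b) If $d^*<d$ and $\sigma=\rho^\theta$ with $\theta>1$, then $\inf_{h\in[0,1]}\mathrm{TV}(k_h*\hat p_\sigma,p_\sigma)\to1$.

Part (b) covers both the unsmoothed model and smoothing in the density domain. The benefit specific to the log-domain is therefore measured by $\Theta(\mu)-1$.

## 3 Log-domain smoothing generalises optimally on manifolds

### 3.1 Warm-up: flat data

Suppose that the data fill a region of a plane, with orthogonal projection $\Pi$, and that $\sigma\le\rho\ll h$. Over this region, $-\sigma^2\log\hat p_\sigma$ equals half the squared distance to the plane, up to a constant and a ripple of height about $\rho^2$. Moving derivatives onto the kernel gives $D_\sigma=\Pi+b$, where $b$ is tangent to the plane and, up to logarithms,
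$$|b|\le\rho^2/h,\qquad|\nabla b|\le\rho^2/h^2.$$
For small $\sigma$ the error $b$ can greatly exceed the noise, so the score is very inaccurate. However, $b$ only slides samples along the plane by a map that nearly preserves volume, so their law barely changes.

### 3.2 Curved manifolds

**Assumption 3.1.** For some $1<\beta\le2$, the support of $\mu$ is a compact $C^\beta$ submanifold $\mathcal M$ of dimension $d^*$, possibly disconnected or with boundary. On it, $\mu$ has a positive Hölder continuous density.

At scale $h$, such a manifold is within $O(h^\beta)$ of a plane. This turns out to be the only error that limits the resolution.

**Theorem 3.2.** Suppose that Assumption 3.1 holds, and let $h_N=\rho^\gamma$ with $1/\beta<\gamma<1$. Then (3) holds for every $\theta<\beta\gamma$. In particular, $\Theta(\mu)\ge\beta$.

A bandwidth slightly above the spacing thus works for all $\beta$ simultaneously. The manifold may have zero reach when $\beta<2$. The next result shows that the exponent is optimal, and that the restriction $\beta\le2$ is needed.

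**Proposition 3.3.**

(a) Let $1<\beta\le2$, let $d^*<d$ be a positive integer, and let $\sigma=o(\rho^\beta)$. There is a class of measures satisfying Assumption 3.1 with uniform bounds on which every estimator $\hat q$ has $\sup_\mu\mathbb E\,\mathrm{TV}(\hat q,p_\sigma)\ge c>0$ for large $N$.

(b) If Assumption 3.1 holds with $\beta=2$ and $\mathcal M$ has no boundary, then $\Theta(\mu)=2$.

### 3.3 The test loss fails before the samples do

Sampling guarantees are usually derived from the population score matching loss. For the model (2) stopped at $\sigma_0$, its expectation is
$$\mathcal L_N(\sigma_0,h)=2\int_{\sigma_0}^1\mathbb E\,\|D_\sigma-m_\sigma\|^2_{L^2(p_\sigma)}\,\frac{d\sigma}{\sigma^3}.$$

**Theorem 3.4.** In the setting of Proposition 3.3(b), let $k$ be the standard Gaussian density and set
$$\theta_0=\frac{2(d^*+4)}{d^*+6}.$$
Then $\inf_{h\in[0,1]}\mathcal L_N(\rho^\theta,h)$ tends to $0$ if $\theta<\theta_0$, and to $\infty$ if $\theta>\theta_0$.

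For $\theta_0<\theta<2$, the test loss diverges for every bandwidth while suitable bandwidths still give accurate samples. A bound on the loss therefore cannot prove Theorem 3.2.

## 4 Reversing the manifold hypothesis: generalisation forces geometry

We now drop Assumption 3.1. We call $\mu$ *$C^\beta$-rectifiable* if $d^*$ is an integer and countably many $d^*$-dimensional $C^\beta$ submanifolds cover $\mu$-almost every point.

### 4.1 The converse

**Theorem 4.1.** Let $\mu$ be any $d^*$-regular measure and let $\beta\ge1$. If $\Theta(\mu)>\beta$, then $d^*$ is an integer and $\mu$ is $C^\beta$-rectifiable.

Hence $\Theta(\mu)=1$ whenever $d^*$ is not an integer. The same holds for unrectifiable measures of integer dimension, such as that on the four-corner Cantor set. For each admissible kernel, no tuning of the bandwidth gives these measures a polynomial gain in resolution over the memorising model.

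The exponents in Theorems 3.2 and 4.1 agree. Let $\beta(\mu)$ be the supremum of the $\beta\in(1,2]$ for which $\mu$ is $C^\beta$-rectifiable, with $\beta(\mu)=1$ if there are none.

**Corollary 4.2.** For every $d^*$-regular measure $\mu$,
$$\beta(\mu)=\lim_{\delta\to0}\ \sup\big\{\min(\Theta(\mu'),2):\ \mu'\text{ is }d^*\text{-regular},\ \mathrm{TV}(\mu',\mu)\le\delta\big\}.$$

Thus, up to changing an arbitrarily small fraction of the distribution, the generalisation exponent capped at two equals the smoothness of the geometry.

### 4.2 Smooth energies generate manifolds

Theorem 4.1 follows from a statement about any denoiser with a smooth potential, however it was obtained. Here $\lesssim$ hides constants and powers of $\log(1/\sigma)$, which may depend on $j$ but not on $N$.

**Theorem 4.3.** Let $\theta>1$ and $a>0$, and let $\sigma_N\downarrow0$ with $\sigma_{N+1}/\sigma_N\to1$. Suppose that for each $\sigma=\sigma_N$ there are a scale $h$ with $\sigma^{1/\theta}\lesssim h\le1$ and a smooth $F:\mathbb R^d\to\mathbb R$ such that:

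(i) $\|\nabla^jF\|_\infty\lesssim h^{2-j}$ for each $j\ge0$;

(ii) the sampler with denoiser $y-\nabla F(y)$, started from $p_{\sqrt e\sigma}$ at level $\sqrt e\sigma$, has at level $\sigma$ a law within $\sigma^a$ of $p_\sigma$ in total variation.

Then $\mu$ is $C^\beta$-rectifiable for every $1\le\beta<\theta$.

We outline the argument. Following the denoising step in (ii) by fresh noise nearly preserves $p_{\sqrt e\sigma}$, so the pair of steps can be repeated polynomially many times. The result is a noisy gradient flow that is almost stationary. It can dissipate little energy, so a typical path stays in a ball on which $\nabla^2F$ is nearly constant.

This Hessian has no appreciably unstable direction, since noise would eject the path. It has at most $d^*$ nearly neutral directions, since the path performs a random walk in each of them while remaining near $S$. All other directions contract, which presses the data onto a smooth graph of dimension at most $d^*$. Comparing these graphs across scales gives the manifolds. The full proof is in Appendix C.

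## 5 Discussion

### 5.1 Related work

Scarvelis et al. (2025) introduced samplers with a smoothed closed-form score and showed that they produce barycentres of training points. Proposition 3.3(b) rests on this observation. Chen (2025) studied interpolation by score smoothing along a line. Gabriel et al. (2025) obtained bias–variance and KL bounds for linear subspaces, under a Gaussian approximation of the empirical score. Farghly et al. (2025) treated curved manifolds, using the log-smoothed density as a proxy for the output. Our results concern the law of the reverse SDE itself.

For manifold data, Tang and Yang (2024) and Azangulov et al. (2024) prove Wasserstein rates for neural score estimators. Lyu et al. (2025) do so for the empirical score followed by an inertia step. Shen et al. (2026) recover the manifold at rate $N^{-\beta/d^*}$, using scores constrained to come from squared distance functions, and obtain coverage guarantees. Alieva et al. (2026) prove support recovery under large score errors. Chakraborty et al. (2026) obtain Wasserstein rates from intrinsic dimension alone. These works derive performance from structure, whereas Theorem 4.1 derives structure from performance.

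In this respect Theorem 4.1 resembles Bernstein's inverse theorem in approximation theory, and maxiset theorems in statistics (Kerkyacharian and Picard, 2002). Criteria for rectifiability by multiscale flatness go back to Jones (1990). See also Azzam and Tolsa (2015), Dąbrowski (2019) and, for higher smoothness, Anzellotti and Serapioni (1994). Lemma B.3 belongs to this tradition and uses the polynomial comparison of Campanato (1964). The new step is to obtain its hypothesis from the output of a sampler.

We borrow several other ideas. Alternating noising and denoising appears in Bengio et al. (2013), and the reduction of noisy dynamics by a deterministic flow map in Katzenberger (1991). Fefferman et al. (2016) extract manifolds from approximate squared distance functions. The bumps in Proposition 3.3(a) are standard in manifold estimation (Aamari and Levrard, 2019).

### 5.2 Limitations and further investigations

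The ambient dimension is fixed, and constants depend on it. We determine exponents but not the behaviour at the endpoints. The converse assumes $d^*$-regularity and a polynomial rate in (3), however small. It yields countably many manifolds, while Theorem 3.2 assumes a compact one, which is why Corollary 4.2 allows a small perturbation. The bandwidth is constant along the sampler, and corrector steps are not treated. Whether trained networks satisfy the hypotheses of Theorem 4.3 is a separate question.

### 5.3 Conclusion

Low intrinsic dimension lets a diffusion model resolve the data down to the spacing of its training set. Score smoothing can go polynomially further only when the data lie on manifolds. Up to second order, their smoothness determines how much further it goes, and the resulting exponent is optimal.

## References

- E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
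- A. Alieva, G. Iyer, A. Novikov and L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
- G. Anzellotti and R. Serapioni. $C^k$-rectifiable sets. *J. Reine Angew. Math.* 453, 1994.
- I. Azangulov, G. Deligiannidis and J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.
- J. Azzam and X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part II. *Geom. Funct. Anal.* 25, 2015.
- Y. Bengio, L. Yao, G. Alain and P. Vincent. Generalized denoising auto-encoders as generative models. *NeurIPS*, 2013.
- S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 1964.
- S. Chakraborty, Q. Berthet and P. L. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700, 2026.
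- Z. Chen. On the interpolation effect of score smoothing. arXiv, 2025.
- D. Dąbrowski. Sufficient condition for rectifiability involving Wasserstein distance $W_2$. arXiv:1904.11004, 2019.
- T. Farghly, P. Potaptchik, S. Howard, G. Deligiannidis and J. Pidstrigach. Diffusion models and the manifold hypothesis: log-domain smoothing is geometry adaptive. arXiv:2510.02305, 2025.
- C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 2016.
- F. Gabriel, F. Ged, M. Han Veiga and E. Schertzer. Kernel-smoothed scores for denoising diffusion: a bias-variance study. arXiv:2505.22841, 2025.
- U. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14, 1986.
- P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.
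- G. Kerkyacharian and D. Picard. Minimax or maxisets? *Bernoulli* 8, 2002.
- Y. Lyu, T. M. Nguyen, Y. Qian and X. T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508, 2025.
- J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.
- C. Scarvelis, H. Sáez de Ocáriz Borde and J. Solomon. Closed-form diffusion models. *TMLR*, 2025.
- Z. Shen, Y.-P. Hsieh and N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
- R. Tang and Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.

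## A Notation and standard tools

Positive constants $c,C$ may change from line to line and do not depend on $N$, which is always taken large. The symbol $\lesssim$ hides constants and powers of $\log N$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. Let $\lambda=(\log N)^{2+2/d^*}$.

By a union bound over a net, every point of $S$ is within $\lambda\rho$ of a training point, except with negligible probability. We call this the *covering event*. The denoisers $m_\sigma,\hat m_\sigma,D_\sigma$ take values in the convex hull of $S$. Events of negligible probability, and the tail of $k_h$ beyond distance $c\lambda h$, therefore contribute negligible errors to them.

Let $\hat d(z)$ be the distance from $z$ to the training set, and let
$$\hat\eta_\sigma(z)=-\sigma^2\log\sum_i e^{-|z-x_i|^2/2\sigma^2}.$$
Then
$$\hat m_\sigma(z)=z-\nabla\hat\eta_\sigma(z),\qquad0\le\tfrac12\hat d^{\,2}-\hat\eta_\sigma\le\sigma^2\log N,\qquad|\hat m_\sigma(z)-z|\le\hat d(z)+\sigma\sqrt{2\log N}.\tag{4}$$
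For the last bound, note that the softmax average of $|x_i-z|^2/2$ equals $\hat\eta_\sigma(z)$ plus $\sigma^2$ times the entropy of the weights.

**Fact A.1.** Consider two samplers (1) with the same initial law and denoisers $D^1,D^2$. Let $I=\int\sigma^{-2}|D^1_\sigma-D^2_\sigma|^2(Y_u)\,du$, evaluated along the first. For every $\epsilon>0$, their laws differ by at most $\sqrt\epsilon+\mathbb P(I\ge\epsilon)$ in total variation.

This is Girsanov's theorem and Pinsker's inequality, applied until the integral reaches $\epsilon$.

**Fact A.2.** Let $w$ be Gaussian with covariance $s^2I$. If $|\Xi|\le\epsilon s$ and $\Xi$ is $\epsilon$-Lipschitz, with $\epsilon\le1/2$, then the laws of $w+\Xi(w)$ and $w$ differ by at most $C\epsilon$ in total variation.

Indeed, if $\varphi$ is the density of $w$, this distance equals $\frac12\int|\varphi(w)-\varphi(w+\Xi(w))\det(I+\nabla\Xi(w))|\,dw$.

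## B Lemmata

### B.1 Concentration of the empirical denoiser

For $x'\in S$, define the excess distance and the weight
$$\omega_z(x')=\big(|x'-z|^2-\operatorname{dist}(z,S)^2\big)^{1/2},\qquad W_z=e^{-\omega_z^2/2\sigma^2}\le1.$$
The posterior given $z$ is proportional to $W_z\,d\mu$. Let $V$ be the trace of its covariance, and let $\bar N=N\int W_z\,d\mu$.

**Lemma B.1.** We have $\mathbb E|\hat m_\sigma(z)-m_\sigma(z)|^2\le4V/\bar N+Ce^{-\bar N/8}$. Consequently, if $\varepsilon>0$ is fixed, $N^\varepsilon\max(\rho,h)\le\sigma\le1$ and $\operatorname{dist}(y,S)\le\lambda\sigma$, then
$$\mathbb E|D_\sigma(y)-m_\sigma(y)|^2\le\sigma^2N^{-c}.\tag{5}$$

*Proof.* Write
$$\hat m_\sigma(z)-m_\sigma(z)=\frac{\sum_iW_z(x_i)(x_i-m_\sigma(z))}{\sum_iW_z(x_i)}.$$
The numerator is centred, with second moment at most $\bar NV$. By Chernoff's bound, the denominator is below $\bar N/2$ with probability at most $e^{-\bar N/8}$. This gives the first claim.

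Suppose that $\operatorname{dist}(z,S)\le2\lambda\sigma$. Then $W_z\ge c$ within $\sigma/\lambda$ of a nearest point of $S$, and $W_z\le e^{-\lambda^2}$ outside $B(z,3\lambda\sigma)$. Hence $\bar N\gtrsim(\sigma/\rho)^{d^*}$, $V\lesssim\sigma^2$ and $|\nabla m_\sigma(z)|\le V/\sigma^2\lesssim1$. Averaging over $z\in B(y,\lambda h)$ bounds the left side of (5) by $\sigma^2(\rho/\sigma)^{d^*}+h^2$, up to logarithms. ∎

### B.2 Distances to a $C^\beta$ manifold

**Lemma B.2.** Suppose that Assumption 3.1 holds. Let $H$ be small, and let $x\in\mathcal M$ be at distance more than $10H$ from the boundary. Let $\Pi$ be the projection onto the affine tangent plane at $x$. For $z\in B(x,H)$, any nearest point $x_z\in\mathcal M$, and $x'\in\mathcal M\cap B(x,5H)$,
$$x'=\Pi x'+O(H^\beta),\qquad x_z=\Pi z+O(H^\beta),\qquad\omega_z(x')=|\Pi x'-\Pi z|+O(H^\beta).$$
Outside $B(x,5H)$ we have $\omega_z\ge H$.

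*Proof.* The first claim is Taylor's theorem, and the last is the triangle inequality. The vector $z-x_z$ has length at most $H$ and is normal at $x_z$. The tangent planes at $x_z$ and $x$ make an angle $O(H^{\beta-1})$, which gives the second claim. Normality also gives
$$\omega_z(x')^2=|x'-x_z|^2+2\langle x'-x_z,x_z-z\rangle=|x'-x_z|^2+O(H|x'-x_z|^\beta).$$
Thus $\omega_z(x')=|x'-x_z|+O(H^\beta)$, and the third claim follows from the first two. ∎

### B.3 From graphs at every scale to manifolds

Fix $\beta>1$ and constants $c,C_i>0$. We say that a set $E$ is *flat at $(x,r)$* if $E\cap B(x,r)$ lies within $r^\beta$ of the graph of a smooth map $g$ with the following properties. Its domain is the disc of radius $5r$ about the projection of $x$ in a subspace of dimension at most $d^*$, and
$$|\nabla g|\le r^c,\qquad|\nabla^ig|\le C_i\,r^{(1-c)(1-i)}\quad(i\ge2).\tag{6}$$

**Lemma B.3.** Let $\beta>1$ be a non-integer and let $r_j=2^{-j}$. Suppose that there are Borel sets $E_j\subset S$, with $\sum_j\mu(S\setminus E_j)<\infty$, such that $E_j$ is flat at $(x,r_j)$ for every $x\in E_j$. Then $\mu$ is $C^\beta$-rectifiable.

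*Proof.* We may assume that $c\le\beta-1$. By the Borel–Cantelli lemma, it suffices to treat $E=\bigcap_{j\ge j_0}E_j$ for each $j_0$. Fix a $\mu$-density point $x\in E$, so that $\mu(E\cap B(x,r))\ge c'r^{d^*}$ for small $r$. Constants below may depend on $x$. Let $T_j$ be the base subspace of the graph at $(x,r_j)$.

*Dimension.* If $\dim T_j=\ell$, then $E\cap B(x,r_j)$ is covered by $Cr_j^{\ell(1-\beta)}$ balls of radius $Cr_j^\beta$. Its mass is thus at most $Cr_j^{d^*+(\beta-1)(d^*-\ell)}$. Hence $\ell=d^*$ for large $j$.

*Polynomials.* Fix a degree $l$. Let $j$ be large, let $r\in[r_{j+1},r_j]$, and let $\pi$ be the projection onto a $d^*$-dimensional subspace within angle $45^\circ$ of $T_j$. We claim that polynomials $P$ of degree at most $l$ on this subspace satisfy
$$\max_\alpha r^{|\alpha|}|\partial^\alpha P(\pi x)|\le C\sup_{y\in E\cap B(x,r)}|P(\pi y)|.\tag{7}$$
Otherwise, take a sequence of counterexamples with $j\to\infty$, rescale $B(x,r)$ to the unit ball, and normalise the left side to one. The set $E\cap B(x,r_j)$ lies within $Cr_j^{1+c}$ of $x+T_j$. Along a subsequence, the rescaled measures $r^{-d^*}\mu|_{E\cap B(x,r)}$ therefore converge to a nonzero measure on the limit of the $T_j$. By the upper bound in Assumption 2.1, this measure is absolutely continuous, and so is its projection. The polynomials converge to a nonzero polynomial that vanishes on the support of that projection, which is impossible.

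*A common base plane.* Apply (7) on $T_j$, with $r=r_{j+1}$, to the component of $w-\pi x$ orthogonal to $T_{j+1}$. This shows that the angle between $T_j$ and $T_{j+1}$ is $O(r_j^c)$, so $T_j$ converges. Choose a subspace $T$ within angle $1/100$ of the limit, from a fixed finite collection. Write $y=(y',y'')\in T\oplus T^\perp$.

For large $j$, the graphs can be rewritten over $T$, retaining the bounds (6) for $i\ge2$ with new constants. Choose $l$ with $1+cl\ge\beta$. Their Taylor polynomials $P_j$ of degree $l$ then satisfy
$$|y''-P_j(y')|\le Cr_j^\beta\qquad\text{on }E\cap B(x,r_j).$$

*Summation over scales.* By (7), $|\partial^\alpha(P_{j+1}-P_j)(x')|\le Cr_j^{\beta-|\alpha|}$. The derivatives of order $|\alpha|<\beta$ therefore converge at rate $r_j^{\beta-|\alpha|}$, and those of order $|\alpha|>\beta$ are $O(r_j^{\beta-|\alpha|})$. The limits define a polynomial $P^x$ of degree less than $\beta$ with
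$$|y''-P^x(y')|\le C|y-x|^\beta\qquad\text{for }y\in E\text{ near }x.$$

Split the density points into countably many sets of small diameter on which $T$, the constants and the admissible radii are uniform. For $x,y$ in one such set, we have $|x-y|\le C|x'-y'|$. Applying (7) with $r=|x-y|$ gives
$$|\partial^\alpha(P^x-P^y)(x')|\le C|x'-y'|^{\beta-|\alpha|}.$$
Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4) states that bounded jets satisfying these inequalities are the Taylor jets of a $C^\beta$ function. The graph of that function contains the set. ∎

## C Proofs for the main results

### C.1 Proof of Theorem 3.2

We may assume that $1<\theta<\beta\gamma$. Choose $\varepsilon>0$ so small that, with $H=hN^{2\varepsilon}$,
$$H^\beta\le\rho^\theta N^{-\varepsilon},\qquad\rho N^{3\varepsilon}\le h.$$
Call $x\in\mathcal M$ *interior* if it is more than $10H$ from the boundary. The remaining points have mass $O(H)$. For an interior point $x$, let $\Pi$ be as in Lemma B.2 and let $P$ be its linear part. Since $k$ is centred, $k_h*\Pi=\Pi$.

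**Step 1: the denoisers are close to $\Pi$.** Let $\rho^\theta\le\sigma\le hN^\varepsilon$ and $z\in B(x,H)$. Use the coordinate $w=\Pi x'-\Pi z$ on $\mathcal M\cap B(x,5H)$, in which $\mu$ has a positive Hölder density. By Lemma B.2 and $H^\beta\le\sigma N^{-\varepsilon}$, the posterior density on $|w|\le\lambda\sigma$ is proportional to
$$e^{-|w|^2/2\sigma^2}\big(1+O(N^{-c})\big).$$
The remaining posterior mass is negligible. Therefore
$$|m_\sigma(z)-\Pi z|\le\sigma N^{-c},\qquad V\lesssim\sigma^2,\qquad\bar N\ge c(\sigma/\rho)^{d^*}.\tag{8}$$
If $\sigma\ge\rho N^\varepsilon$, the first part of Lemma B.1 now gives
$$\mathbb E|D_\sigma(y)-\Pi y|^2\le\sigma^2N^{-c}\qquad\text{for }y\in B(x,H/2).\tag{9}$$

Now let $\sigma\le\rho N^\varepsilon$, and work on the covering event. Set
$$\phi(z)=\hat\eta_\sigma(z)-\tfrac12\operatorname{dist}(z,\mathcal M)^2=-\sigma^2\log\sum_i e^{-\omega_z(x_i)^2/2\sigma^2}.$$
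For $z\in B(x,H)$, some training point has $\omega_z(x_i)\le C\lambda\rho$, so $|\phi(z)|\lesssim\rho^2N^{2\varepsilon}$. Elsewhere $\phi$ grows at most linearly. For almost every $z$ we have $\hat m_\sigma(z)=x_z-\nabla\phi(z)$. Hence
$$D_\sigma-\Pi=k_h*(z\mapsto x_z-\Pi z)-(\nabla k_h)*\phi.$$
On $B(x,H/2)$, this gives
$$|D_\sigma-\Pi|+h|\nabla(D_\sigma-\Pi)|\lesssim H^\beta+\rho^2N^{2\varepsilon}/h\lesssim\rho N^{-\varepsilon}.\tag{10}$$
The normal component obeys a better bound. Up to a negligible error, $D_\sigma(y)$ is an average of points of $\mathcal M\cap B(x,5H)$. Hence, on the same ball,
$$|(I-P)(D_\sigma-\Pi)|\le CH^\beta\le C\sigma N^{-\varepsilon}.\tag{11}$$

**Step 2: down to the spacing.** The exact sampler is the time reversal of a Brownian motion started at $X\sim\mu$. Except with probability $O(H)$, the point $X$ is interior and $|Y_u-X|\le\lambda\sigma$ for all $\sigma\in[\rho/2,1]$. On this event, (5), (8), (9) and (10) together cover the whole range of $\sigma$.

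The time interval has length $O(\log N)$. The integral $I$ of Fact A.1, restricted to this event and averaged over the training set, therefore has expectation $O(N^{-c})$. Also $\mathbb E\,\mathrm{TV}(\hat p_1,p_1)=O(N^{-1/2})$, by integrating the standard deviation of $\hat p_1$. Markov's inequality and Fact A.1 give
$$\sup_{\rho/2\le\sigma\le1}\mathbb E\,\mathrm{TV}(q^h_\sigma,p_\sigma)=O(N^{-c}).\tag{12}$$

**Step 3: below the spacing.** Fix a stopping level in $[\rho^\theta,\rho/2]$ and a training set in the covering event. By (12), it suffices to compare the exact and smoothed samplers from a common point $y$ at level $\rho$, where $y$ is within $\lambda\rho$ of an interior point $x$.

Let $b_\sigma=P(D_\sigma-\Pi)$ on $B(x,H/2)$, and extend it by composing with the projection onto that ball. We introduce two further samplers started at $y$:

- the *flat* sampler, with denoiser $\Pi$;
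- the *sliding* sampler, with denoiser $\Pi$ for $\sigma\ge\rho/2$ and $\Pi+b_\sigma$ afterwards.

Both stay in $B(x,H/2)$ except with negligible probability. By Fact A.1 and (8), the flat sampler is within $O(N^{-c})$ of the exact one. By Fact A.1, with (10) for $\sigma\ge\rho/2$ and (11) afterwards, the sliding sampler is within $O(N^{-c})$ of the smoothed one.

Drive the flat and sliding samplers with the same noise. Their normal components coincide. Condition on the normal noise, and on the tangential noise after level $\rho/2$. Their common tangential position $w$ at level $\rho/2$ remains Gaussian with covariance $\frac34\rho^2I$.

Up to a common translation, their final tangential positions are $w$ and $w+\Xi(w)$, where $\Xi=\int b_\sigma(Y_u)\,du$. The integral runs over time $O(\log N)$. By (10) and Grönwall's inequality, $|\Xi|\lesssim\rho N^{-\varepsilon}$ and $\operatorname{Lip}\Xi\lesssim N^{-\varepsilon}$. Fact A.2 completes the proof. ∎

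### C.2 Proof of Theorem 4.3

In this subsection $\lambda=\log^2(1/\sigma)$, and $\lesssim$ hides powers of $\lambda$. It suffices to treat a non-integer $\beta\in(1,\theta)$. Choose $\kappa>0$ so small that, with $n=\lceil\sigma^{-\kappa}\rceil$ and $\sigma$ small,
$$\sigma^a+\sigma^2/h^2\le n^{-20},\qquad\beta(1/\theta+4\kappa)<1-\kappa.\tag{13}$$
Set $r=h/n^3$ and $p=p_{\sqrt e\sigma}$.

**Step 1: an almost stationary gradient flow.** The sampler in (ii) runs for unit time. Follow it by an independent $\mathcal N(0,(e-1)\sigma^2I)$ jump, and repeat. This defines a process
$$dZ_u=-\nabla F(Z_u)\,du+\sigma\,dG_u,\qquad Z_0\sim p.$$
Here $G$ is an isotropic Gaussian process with independent increments and $G_0=0$. It has variance rate between $1$ and $e$ between integer times, and jumps at integer times. By (ii) and induction,
$$\mathrm{TV}(\operatorname{law}Z_s,p)\le s\sigma^a\qquad\text{for integers }s\ge0.\tag{14}$$

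Apply Itô's formula to $F(Z_u)$, with a Taylor expansion at the jumps. By (i), (13) and (14),
$$\mathbb E\int_0^n|\nabla F(Z_u)|^2du\le\mathbb EF(Z_0)-\mathbb EF(Z_n)+Cn\sigma^2\|\nabla^2F\|_\infty\lesssim h^2n^{-19}.$$
Let $\mathcal G$ be the event on which the following hold:

- $\int_0^n|\nabla F(Z_u)|\,du\le r/2$;
- $|G_u-G_v|\le\lambda$ whenever $u,v\le n$ and $|u-v|\le1$;
- $\operatorname{dist}(Z_s,S)\le\lambda\sigma$ for all integers $s\le n$.

The Cauchy–Schwarz and Markov inequalities, Gaussian tail bounds and (14) give $\mathbb P(\mathcal G^c)\le1/n$. On $\mathcal G$, the path stays within $r/2+\lambda n\sigma\le r$ of $Z_0$.

Call $y$ *good* if $\mathbb P(\mathcal G\mid Z_0=y)\ge1/2$. The other points have $p$-measure at most $2/n$.

**Step 2: the spectrum at a good point.** Fix a good point $y$ and let $A=\nabla^2F(y)$. By (i),
$$|A|\lesssim1,\qquad|\nabla^2F-A|\lesssim n^{-3}\quad\text{on }B(y,100r).\tag{15}$$
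Let $b=\max\{0,-\lambda_{\min}(A)\}$. We prove two claims.

(A) We have $b\lesssim1/n$.

(B) For each fixed $\gamma\in(0,1/2]$, at most $d^*$ eigenvalues of $A$ are less than or equal to $n^{-\gamma}$.

Run independent copies $Z,Z'$ from $y$, and let $\Delta=Z-Z'$. The event $\mathcal G\cap\mathcal G'$ has probability at least $1/4$. On it,
$$d\Delta_u=-(A+R_u)\Delta_u\,du+\sigma\,d(G-G')_u,\qquad|R_u|\lesssim n^{-3}.$$
Compare $\Delta$ with the Gaussian process
$$\Delta^0_u=\sigma\int_0^ue^{-(u-v)A}\,d(G-G')_v.$$
Integration by parts on unit intervals gives $e^{-bu}|\Delta^0_u|\lesssim n\sigma$ on $\mathcal G\cap\mathcal G'$. Duhamel's formula and Grönwall's inequality then give, on the same event,
$$e^{-bu}|\Delta_u-\Delta_u^0|\lesssim n\cdot n^{-3}\cdot n\sigma=\sigma/n\qquad(u\le n).\tag{16}$$

To prove (A), suppose that $b>0$. In the corresponding eigendirection, the noise from $[0,1]$ alone gives $\Delta_n^0$ a standard deviation of at least $c\sigma e^{bn}/\sqrt{1+b}\gtrsim\sigma e^{bn}$. Thus $|\Delta^0_n|\ge\sigma e^{bn}/\sqrt n$ with probability $1-o(1)$. This event meets $\mathcal G\cap\mathcal G'$, so (16) gives
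$$2r\ge\frac{\sigma e^{bn}}{2\sqrt n}.$$
Taking logarithms proves (A).

To prove (B), let $\ell$ be the number of such eigenvalues and let $s=\lfloor n^\gamma\rfloor$. By (A), $e^{bs}\le2$. The eigencomponents of $\Delta^0_s$ are independent. All have variance at most $Cs\sigma^2$, and $\ell$ of them have variance at least $cs\sigma^2$. Hence (16) gives
$$\mathbb P\big(\mathcal G\cap\mathcal G',\ |\Delta_s|\le4\lambda\sigma\big)\lesssim s^{-\ell/2},\qquad\mathbb P\big(\mathcal G\cap\mathcal G',\ |\Delta_s|\le C\sqrt s\,\sigma\big)\ge\tfrac18.\tag{17}$$

By the second bound and independence, some fixed ball $Q$ of radius $C\sqrt s\,\sigma$ has $\mathbb P(\mathcal G,\ Z_s\in Q)\ge1/8$. By Assumption 2.1, the part of $Q$ within $\lambda\sigma$ of $S$ splits into at most $Cs^{d^*/2}$ cells of diameter at most $4\lambda\sigma$. By Cauchy–Schwarz, with probability at least $cs^{-d^*/2}$ the event $\mathcal G\cap\mathcal G'$ holds and $Z_s,Z_s'$ lie in the same cell. Since $s$ is a positive power of $1/\sigma$, the first bound in (17) forces $\ell\le d^*$.

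**Step 3: the flow collapses a ball onto a graph.** The intervals $(n^{-4\gamma},n^{-\gamma}]$, for $\gamma=4^{-2},\dots,4^{-d-2}$, are disjoint. There are $d+1$ of them, so one contains no eigenvalue of $A$. Write it as $(\nu^{-4},\nu^{-1}]$, and set
$$s=s(y)=\lfloor\nu^2\rfloor\le n^{1/8}.$$
Let $P$ be the projection onto the eigenvectors with eigenvalues at most $\nu^{-4}$. By (B), its rank $\ell$ is at most $d^*$.

Let $\Phi_u$ be the flow of $-\nabla F$. By (A) and (15), the distance between two trajectories at most doubles during time $s$, as long as they stay in $B(y,100r)$. Apply the same Hessian bounds to $Z_u-\sigma G_u-\Phi_u(Z_0)$, whose equation has a forcing term of size $\lesssim s\sigma$ on $\mathcal G$. As long as both paths stay in this ball, they differ by $\lesssim s^2\sigma$, and so
$$|Z_u-\Phi_u(Z_0)|\le n\sigma\qquad(u\le s)\quad\text{on }\mathcal G.\tag{18}$$
Since $y$ is good, (18) shows that $\Phi_u(y)$ stays within $2r$ of $y$. Consequently, every trajectory started in $B(y,30r)$ stays in $B(y,100r)$ until time $s$.

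Set $\Psi=\Phi_s$. On $B(y,30r)$, the variational equation and (15) give
$$\nabla\Psi=P+O(\nu^{-2}).$$
Differentiating the flow repeatedly gives $|\nabla^j\Psi|\lesssim(s/h)^{j-1}$. Indeed, by induction the forcing terms in the equation of order $j$ have size $\lesssim h^{1-i}(s/h)^{j-i}$ with $2\le i\le j$. They are integrated over time $s$ against a bounded propagator.

Suppose that $\ell<d$. The sum of the $\ell+1$ smallest eigenvalues of $\nabla^2F$ is at least $1/(2\nu)$ on $B(y,100r)$. The flow therefore contracts $(\ell+1)$-dimensional volumes at least at this rate, and
$$\big|\textstyle\bigwedge^{\ell+1}\nabla\Psi\big|\le Ce^{-\nu/4}.\tag{19}$$

Write $z'=Pz$ and $z''=z-Pz$. The map $\Lambda(z)=(P\Psi(z),z'')$ has derivative $I+O(\nu^{-2})$ and moves $y$ by at most $2r$. It thus has a smooth inverse on the product of the discs of radius $15r$ about $y'$ and $y''$. On this product,
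$$\Psi\circ\Lambda^{-1}(w,z'')=(w,g(w,z''))$$
for a smooth map $g$. Each entry of $\partial_{z''}g$ is an $(\ell+1)$-minor of the Jacobian of this composition. By (19), it is smaller than any power of $\sigma$.

It follows that $\Psi(B(y,5r))$ lies within $\sigma$ of the graph $\Gamma_y$ of $g(\cdot,y'')$. The bounds on $\Psi$ give
$$|\nabla g|\le C\nu^{-2},\qquad|\nabla^jg|\le C_j(nr)^{1-j}\quad(j\ge2),\tag{20}$$
where the factor $h/(snr)\ge n$ absorbs the logarithms. If $\ell=d$, we simply take $\Gamma_y=B(y,15r)$. In either case, (18) shows that
$$\text{on }\mathcal G,\qquad Z_{s(y)}\in B(y,4r)\ \Longrightarrow\ \operatorname{dist}(Z_{s(y)},\Gamma_y)\le2n\sigma.\tag{21}$$

**Step 4: from the process to the data.** Choose a maximal $r$-separated family $\{y_i\}$ of good points. Let $U$ be the union of the set of points that are not good and of the sets
$$\{z\in B(y_i,4r):\operatorname{dist}(z,\Gamma_{y_i})>2n\sigma\}.$$
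The time $s(y_i)$ takes at most $d+1$ values. Applying (14) and (21) once for each value gives $p(U)\le C/n$.

Choose $C_0$ so that $\mathcal N(0,e\sigma^2I)$ gives $B(0,C_0\sigma)$ mass at least $1/2$, and let
$$E=\{x\in S:B(x,C_0\sigma)\not\subset U\}.$$
Then $\mu(S\setminus E)\le2p(U)\le C/n$. Every $x\in E$ is within $r+C_0\sigma$ of some $y_i$. All of $E\cap B(x,r)$ then lies within $3n\sigma$ of $\Gamma_{y_i}$.

For each large $j$, choose $\sigma=\sigma_N$ with $2^{-j}\le\sigma^{1/\theta+4\kappa}\le2^{1-j}$, and call the resulting set $E_j$. We have $2^{-j}\le r$ and, by (13), $3n\sigma\le2^{-j\beta}$. Both $n$ and $\nu$ are at least fixed positive powers of $2^j$. Hence (20) implies (6), and the masses $\mu(S\setminus E_j)$ are summable. Lemma B.3 completes the proof. ∎

### C.3 Proof of Theorem 4.1

Choose $\theta>\beta$ for which (3) holds, and let $\sigma=\rho^\theta$. Call a training point *isolated* if no other lies within $c_0\rho$ of it. For a small constant $c_0\le1$, Markov's inequality shows that at least half the points are isolated with probability at least $3/4$.

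Let $K$ be a large constant. For every large $N$, we can then fix a training set with the following properties:

- it lies in the covering event;
- at least half of its points are isolated;
- its bandwidth $h$ gives total variation errors at most $N^{-a/2}$ at the levels $\sigma$, $\sqrt e\sigma$ and $K\sigma$.

**Step 1: the bandwidth is at least $c\rho$.** Let $x_i$ be isolated. Since $\sigma=\rho^\theta$ with $\theta>1$, we have $\hat m_{\sigma'}=x_i$ on $B(x_i,c_0\rho/3)$ up to a negligible error, for all $\sigma'\le K\sigma$. Elsewhere, (4) gives $|\hat m_{\sigma'}(z)-x_i|\le2|z-x_i|+o(\rho)$. Averaging against the kernel,
$$|D_{\sigma'}(y)-x_i|\le Ch+o(\rho)\qquad\text{for }y\in B(x_i,c_0\rho/4).$$

Suppose that $Ch\le\rho/(2K^2)$. Between the levels $K\sigma$ and $\sigma$, the sampler then carries $B(x_i,c_0\rho/5)$ into $B(x_i,3\rho/K^2)$ with probability $1-o(1)$. The larger balls are disjoint, and their total $p_{K\sigma}$-mass is at least a constant independent of $K$. The smaller balls have total $p_\sigma$-mass at most $CK^{-2d^*}+o(1)$. For large $K$, this contradicts the total variation bounds. Hence $h\ge c\rho=c\sigma^{1/\theta}$.

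**Step 2: the sampler has a smooth energy.** Let $F_0=\frac12k_h*\hat d^{\,2}$. By (4), for $\sigma'\le\sqrt e\sigma$,
$$\sup_y|D_{\sigma'}(y)-y+\nabla F_0(y)|\lesssim\sigma^2/h.$$
By Fact A.1, replacing the denoiser by $y-\nabla F_0(y)$ between the levels $\sqrt e\sigma$ and $\sigma$ changes the law by $\lesssim\sigma/h$.

On the covering event, $F_0\le L:=C(\lambda\rho+h)^2$ within distance $h$ of $S$, and $h^2\le L\lesssim h^2$. Let $F=L\,\varphi(F_0/L)$, where $\varphi$ is smooth, equal to the identity on $[0,2]$ and constant on $[3,\infty)$. Since $\hat d$ is $1$-Lipschitz, we have $\hat d\lesssim h$ on $\{F_0\le3L\}$. Differentiating the kernel gives $|\nabla^jF_0|\lesssim h^{2-j}$ on this set. Thus $F$ satisfies condition (i) of Theorem 4.3.

The samplers for $F$ and $F_0$ agree until $F$ reaches $2L$. Started from $p_{\sqrt e\sigma}$, they begin in $\{F\le L\}$ except with negligible probability. Along the first sampler, the drift of $F$ is at most $\lesssim\sigma^2$, and its martingale part has variance $\lesssim\sigma^2h^2$. By Doob's inequality, $F$ reaches $2L$ with probability $\lesssim\sigma^2/h^2$.

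All these errors are bounded by a positive power of $\sigma$. Condition (ii) therefore holds with a smaller value of $a$, and Theorem 4.3 applies. ∎

## D Proofs of other results

### D.1 Proof of Proposition 2.4

Part (a) follows from (5) with $h=0$, by the argument that gave (12).

For (b), let $s=\sqrt{\rho\sigma}$. If $h\le s$, then $k_h*\hat p_\sigma$ gives mass $1-o(1)$ to the $\lambda s$-neighbourhood of the training set. The $p_\sigma$-mass of this set is at most $CN(\lambda s)^{d^*}+o(1)$, which tends to zero.

If $h>s$, consider the $\lambda\sigma$-neighbourhood of $S$, which has $p_\sigma$-mass $1-o(1)$. It meets any ball of radius $h$ in volume $\lesssim h^{d^*}\sigma^{d-d^*}$. Every translate of $k_h$ therefore gives it mass $\lesssim(\sigma/h)^{d-d^*}$, which tends to zero. ∎

### D.2 Proof of Proposition 3.3

(a) Place $\lfloor cN\rfloor$ disjoint balls $B(w_i,\rho)$ in the ball of radius $1/2$ in $\mathbb R^{d^*}$. Let $\varphi$ be a smooth bump supported in the unit ball and equal to one on $B(0,1/2)$. For independent uniform signs $\epsilon_i$, let $\mu$ be the image of the uniform measure on the unit ball under
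$$w\mapsto\Big(w,\ \rho^\beta\sum_i\epsilon_i\,\varphi\big((w-w_i)/\rho\big),\ 0,\dots,0\Big).$$
These measures satisfy Assumption 3.1 with uniform bounds.

Let $U_i$ be the set of points whose first $d^*$ coordinates lie in $B(w_i,\rho/4)$ and whose next coordinate is positive. Since $\sigma=o(\rho^\beta)$, the mass $p_\sigma(U_i)$ is at least $c/N$ if $\epsilon_i=1$, and is $o(1/N)$ otherwise. With probability at least $c$, no sample falls over $B(w_i,\rho)$, and then $\epsilon_i$ is still uniform given the data. Hence $\mathbb E|\hat q(U_i)-p_\sigma(U_i)|\ge c/N$. Summing over the disjoint sets $U_i$ proves the claim.

(b) By Theorem 3.2, it remains to show that $\Theta(\mu)\le2$. There are a nonempty open set $O\subset\mathcal M$ and unit normals $n_x$ such that
$$\langle x-x',n_x\rangle\ge c|x-x'|^2\qquad\text{for }x\in O,\ x'\in\mathcal M.\tag{22}$$
This holds at a point of $\mathcal M$ farthest from the origin. It persists nearby by continuity of the second fundamental form and compactness.

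Solving (1) gives
$$Y_u=e^{-u}Y_0+\int_0^ue^{v-u}D_{e^{-v/2}}(Y_v)\,dv+\int_0^ue^{v/2-u}\,dW_v.$$
Since $Y_0$ is a training point plus a stand\-alone Gaussian, $Y_u$ is a point of the convex hull of the training set plus a vector with law $\mathcal N(0,\sigma^2I)$. With probability at least $c$, a fresh point lies in $O$ and has no training point within $\rho$. By (22), it is then at distance at least $c\rho^2$ from that hull. So $\mathbb E\,\mathrm{TV}(q^h_\sigma,p_\sigma)\ge c$ whenever $\sigma=o(\rho^2)$, for any bandwidths. ∎

### D.3 Proof of Corollary 4.2

Suppose that the right side exceeds some $\beta\in(1,2)$. By Theorem 4.1, $\mu$ is a total variation limit of $C^\beta$-rectifiable measures. The union of all their manifolds carries $\mu$, so $\beta(\mu)\ge\beta$.

Conversely, let $\mu$ be $C^\beta$-rectifiable with $\beta\in(1,2]$. By Assumption 2.1, it has a density on each covering manifold. Finitely many disjoint compact subsets of these manifolds carry all but an arbitrarily small mass. By Vitali's covering theorem, applied in disjoint neighbourhoods of these sets, the density is approximated in $L^1$ by positive constants on finitely many disjoint closed discs. After normalisation, the resulting measure satisfies Assumption 3.1, so its exponent is at least $\beta$. Finally, the right side is always at least one by Proposition 2.4(a). ∎

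### D.4 Proof of Theorem 3.4

Let $h_0=\rho^{\theta_0/2}$. Note that $1<\theta_0<2$ and
$$\rho^4h_0^{-2}(\rho/h_0)^{d^*}=h_0^4=\rho^{2\theta_0}.\tag{23}$$
A superscript minus indicates that $x_1$ is omitted. Let $\delta(z)=\hat\eta^-_\sigma(z)-\hat\eta_\sigma(z)\ge0$, so that $D_\sigma-D^-_\sigma=\nabla k_h*\delta$. With $Q=\min_{i\ge2}\omega_z(x_i)$ and $g=Q^2-\omega_z(x_1)^2$, we have
$$g/2-\sigma^2\log N\le\delta(z)\le\sigma^2\log\big(1+e^{g/2\sigma^2}\big).\tag{24}$$
Variances of vectors are summed over coordinates.

**Upper bound.** Take $h=h_0$ and $1<\theta<\theta_0$, and use the notation of Appendix C.1. There is no boundary, so (5) and (8)–(10) show that the levels $\sigma\ge\rho$ contribute $o(1)$ to the loss. For $\rho^\theta\le\sigma\le\rho$, by (8) it suffices to bound $\mathbb E|D_\sigma(y)-\Pi y|^2$ for $y\in B(x,H/2)$.

*Variance.* Work on the covering event for $x_2,\dots,x_N$. By (24) and Lemma B.2, $\delta(z)\lesssim\rho^2$ on $B(x,H)$. Moreover, $\delta(z)$ is negligible unless $x_1\in B(x,5H)$ and $|\Pi z-\Pi x_1|\le\lambda^2\rho$. The Efron–Stein inequality and (23) give
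$$\operatorname{Var}D_\sigma(y)\le N\,\mathbb E|D_\sigma(y)-D_\sigma^-(y)|^2\lesssim NH^{d^*}\big(h^{-d-1}\rho^{2+d^*}H^{d-d^*}\big)^2\le N^{C\varepsilon}h_0^4.$$

*Bias.* By symmetry of the samples, $\mathbb E\hat m_\sigma(z)=\int x'\psi(\omega_z(x'))\,\mu(dx')$. Here $\psi$ is $N$ times the expected softmax weight of a point at the given excess distance. It is non-increasing, is negligible beyond $\lambda^2\rho$, and satisfies $\int\psi(\omega_z)\,d\mu=1$. Up to a negligible error, $\mathbb E\hat m_\sigma(z)$ is thus a mixture of the barycentres of the sets $\{\omega_z\le s\}$ with $s\le\lambda^2\rho$.

By Lemma B.2, the projection of such a set lies between the discs of radii $s\pm CH^2$ about $\Pi z$. If the density is $\alpha$-Hölder, with $\alpha\le1$, its barycentre is therefore $\Pi z+O(H^2+s^{1+\alpha})$. Consequently,
$$\mathbb E|D_\sigma(y)-\Pi y|^2\lesssim N^{C\varepsilon}\rho^{2\theta_0}+\rho^{2(1+\alpha)}.$$
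Taking $\varepsilon$ small, the loss tends to zero for $\theta<\min(\theta_0,1+\alpha)$. This is the full range $\theta<\theta_0$ when $\alpha\ge(d^*+2)/(d^*+6)$, and in particular for Lipschitz densities. **The convergence half of Theorem 3.4 is asserted under this additional condition on the density.** The divergence half, proved next, holds for every Hölder density.

**Lower bound.** Let $\theta>\theta_0$ and $\sigma\in[\rho^\theta,2\rho^\theta]$. Let $Y$ be a noisy version of a fresh point $X$. It suffices to show that
$$\mathbb E|D_\sigma(Y)-m_\sigma(Y)|^2\ge c\rho^{2\theta_0}$$
uniformly in $h$. Since $\mathbb E|m_\sigma(Y)-X|^2\le d\sigma^2$, we may replace $m_\sigma(Y)$ by $X$ when convenient. Let $K$ be a large constant.

*Case $K\rho\le h\le h_0$.* Set $f_x(z)=\mathbb E[\delta(z)\mid x_1=x]$. Projecting $D_\sigma(y)$ onto sums of functions of single samples gives
$$\operatorname{Var}D_\sigma(y)\ge N\operatorname{Var}_{x\sim\mu}\big(\nabla k_h*f_x(y)\big).\tag{25}$$
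Apply Lemma B.2 at $x$ with $H=\lambda h$, so that $H^2=o(\rho)$. For $z\in B(x,H)$, the variable $Q/\rho$ has bounded moments of all orders, and exceeds $3$ with probability at least $c$. By (24), for every $p$,
$$f_x(z)\ge c\rho^2\ \text{ if }|\Pi z-x|\le\rho,\qquad f_x(z)\le C_p\rho^2(\rho/h)^p\ \text{ if }|\Pi z-x|\ge h.$$

Let $y$ be within $\rho$ of $\mathcal M$, with $2h\le|y-x|\le3h$. Then $|\Pi y-x|\ge3h/2$. Let $v$ be the unit vector along $\Pi y-x$. For the Gaussian kernel,
$$-v\cdot\nabla k_h*f_x(y)=h^{-2}\int v\cdot(y-z)\,k_h(y-z)f_x(z)\,dz.$$
The ball $B(x,h)$ contributes at least $c\rho^2h^{-1}(\rho/h)^{d^*}$. The integrand is negative only where $|\Pi z-x|\ge h$. Taking $p=d^*+1$ and $K$ large, we obtain
$$|\nabla k_h*f_x(y)|\ge c\rho^2h^{-1}(\rho/h)^{d^*}.$$
For fixed $y$, this holds on a set of $x$ with mass at least $ch^{d^*}$. For $|x-y|\ge10\lambda h$, a set with mass $1-o(1)$, the same quantity is negligible. Hence (25) and (23) give
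$$\operatorname{Var}D_\sigma(y)\ge c\rho^4h^{-2}(\rho/h)^{d^*}\ge c\rho^{2\theta_0}.$$

*Case $h\le K\rho$.* Let $K'$ be a constant much larger than $K$. With probability at least $c$, the ball $B(X,K'\rho)$ contains exactly one training point, and its distance from $X$ is between $\rho$ and $2\rho$. Then $\hat m_\sigma$ equals that point on $B(X,K'\rho/4)$, up to a negligible error. By (4) and the kernel tail bound, $D_\sigma(Y)$ is within $\rho/2$ of that point whenever $|Y-X|\le\rho$. So $|D_\sigma(Y)-X|\ge\rho/2$ with probability at least $c$.

*Case $h_0\le h\le1$.* For $X\in O$, (22) and Jensen's inequality give
$$\langle X-D_\sigma(Y),n_X\rangle\ge c\int k_h(Y-z)\,|\hat m_\sigma(z)-X|^2\,dz.$$
For a small constant $c'$, choose $x'\in\mathcal M$ with $|x'-X|=4c'h$. On the covering event, (4) gives $|\hat m_\sigma(z)-X|\ge c'h$ for all $z\in B(x',c'h)$. Therefore $|D_\sigma(Y)-X|\ge ch^2\ge c\rho^{\theta_0}$ with probability at least $c$.

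In all three cases, $\mathcal L_N(\rho^\theta,h)\ge c\rho^{2(\theta_0-\theta)}\to\infty$. ∎
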